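# A short proof of the optimality of Monte Carlo integration with fixed relative precision

Claude

*Autonomous unpublished manuscript*

**Keywords:** $(\varepsilon,\alpha)$-approximation; worst case complexity; inverse sampling; supermartingales; mean square error

**Abstract.** Gajek, Niemiro and Pokarowski proved that sampling until a sum reaches a fixed threshold is an asymptotically worst case optimal way to estimate the mean $\theta$ of $[0,1]$-valued samples with relative precision $\varepsilon$ and confidence $1-\alpha$. We give a short, self-contained proof with the same algorithm, assumptions and constants. One supermartingale yields both the upper and the lower bound. The longest step of the original proof is replaced by a termwise comparison of two power series.

We also shorten the proof of the $L^2$ version of the theorem and sharpen its conclusion. On average, fewer than $(\varepsilon^{-2}+12)/\theta$ samples suffice, against the known worst case lower bound $(\varepsilon^{-2}-1)/\theta$.

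## 0. Introduction

Suppose that a Monte Carlo method produces samples $X_1,X_2,\ldots\in[0,1]$ whose mean is an unknown integral $\theta>0$. Since $\theta$ may be very small, one asks for an estimator $\hat\theta$, computed from a random number $N$ of samples, such that

$$\mathbb P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha.\tag{0.1}$$

Dagum et al. [3] proposed to stop at the first time $N_r$ at which the sum of the samples reaches a threshold $r$. The main theorem of Gajek, Niemiro and Pokarowski [6, Theorems 3.1 and 3.2, Corollary 3.4] says that this rule is asymptotically optimal in the worst case. For a suitable $r$, the estimator $r/N_r$ satisfies (0.1) and

$$\theta\,\mathbb EN_r<\mathrm{Up}(\varepsilon,\alpha).$$

On Bernoulli inputs, every algorithm satisfying (0.1) has

$$\liminf_{\theta\to0}\theta\,\mathbb EN\ge\mathrm{Low}(\varepsilon,\alpha).$$

Both bounds are explicit, and both behave as $2\varepsilon^{-2}\ln\alpha^{-1}$ when $\varepsilon,\alpha\to0$. The aim of this note is to simplify their proofs.

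The *upper bound* in [6] starts from a martingale version of Hoeffding's inequality, whose exponent is already optimized for the given $\theta$. The dependence on $\theta$ must then be removed. This takes a monotonicity analysis of an entropy function and of five further auxiliary functions. We instead apply Markov's inequality with the bases $1\pm\varepsilon$, which do not depend on $\theta$. The required exponents appear at once. All that remains is a rounding error, which is absorbed by $-\ln(1-x)\ge x/(1-x/2)$.

The *lower bound* in [6] compares three Bernoulli laws, a scheme that goes back to Hoeffding [8]. We keep this scheme, but rescale the odds of success rather than its probability. The likelihood ratio is then the supermartingale already used for the upper bound. The four $\theta$-dependent coefficients in [6, Lemma 3.5], their comparison and their limits are no longer needed.

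The paper [6] also treats the criterion

$$\mathbb E(\hat\theta-\theta)^2\le\varepsilon^2\theta^2.\tag{0.2}$$

It bounds the relative mean square error by $1/r+O(r^{-3/2})$, by splitting the error, integrating a tail bound and applying Stirling's formula. We obtain $1/r+O(r^{-2})$ from one negative moment. For the corresponding lower bound we use the differential inequality method of Hodges and Lehmann [7], as do [5,6]. A single application of the Cauchy–Schwarz inequality replaces both the Cramér–Rao–Wolfowitz inequality and the subsequence argument that [6] takes from [5].

Several other works are close to this one. The supermartingale is classical [4,9], and the easier tail bound (2.5) is a case of an inequality of Freedman [4]. Chen [1] obtained the exponents of Theorem 2.2 for Bernoulli samples and integer $r$. For general i.i.d. samples his lower tail bound is weaker, and his proof also analyzes the entropy function. Huber [10] has a short analysis of a different, randomized estimator for i.i.d. samples, with a lower bound whose constant is $1/5$ rather than $2$. Niemiro [12] treats a continuous time analogue, in which time need not be rounded (only a summary of that work was available to us). For Bernoulli samples, Mendo [11] found an estimator based on $N_r$ with relative mean square error below $1/(r-1)$.

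Section 1 fixes the setting, and Sections 2 and 3 prove the main theorem. Section 4 concerns (0.2) and is not needed for it. The two standard facts about stopped sums that we use are proved in the Appendix. No result of [6] is assumed.

## 1. Preliminaries and definitions

As in [6], the samples need not be independent. They are adapted to a filtration $(\mathcal F_n)$, and the following condition is in force throughout.

**Assumption 1.1.** There is a constant $\theta>0$ such that $0\le X_n\le1$ and $\mathbb E(X_n\mid\mathcal F_{n-1})=\theta$ a.s. for all $n\ge1$.

A *stopping rule* is an a.s. finite stopping time. An *algorithm* $(N,\hat\theta)$ decides after each sample, from the samples seen so far, whether to stop. At the resulting stopping rule $N$ it returns $\hat\theta=\hat\theta(X_1,\ldots,X_N)$.

**Definition 1.2.** An algorithm is an *$(\varepsilon,\alpha)$-approximation* on a class of inputs if each of them satisfies (0.1). It is an *$\varepsilon$-RRMSE approximation* (relative root mean square error) if each of them satisfies (0.2).

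Write $S_n=X_1+\cdots+X_n$ and, for real $r>0$,

$$N_r=\min\{n:S_n\ge r\},\qquad\tilde\theta_{(r)}=\frac r{N_r},\qquad\bar\theta_{(r)}=\frac{S_{N_r}}{N_r}.$$

By Lemma A.1, $N_r$ is a stopping rule and

$$r\le\theta\,\mathbb EN_r<r+1.\tag{1.1}$$

In the lower bounds, $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the *Bernoulli scheme*, that is, to i.i.d. samples in $\{0,1\}$ with mean $\theta\in(0,1)$. Expectations are then sums over the finite binary strings at which the algorithm stops, with weights

$$p_\theta=\theta^{S_N}(1-\theta)^{N-S_N}.\tag{1.2}$$

The algorithm may also use an independent random seed. In that case these sums are integrated over the seed, and nothing else changes.

## 2. Sequential probability inequalities

For $z>0$ define

$$L_n(z):=\frac{z^{S_n}}{[1+\theta(z-1)]^n}\ \ge\ z^{S_n}e^{-\theta n(z-1)}.\tag{2.1}$$

The inequality follows from $1+x\le e^x$.

**Lemma 2.1.** *For every stopping rule $N$, constant or not, $\mathbb EL_N(z)\le1$.*

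**Proof.** By convexity, $z^x\le1+x(z-1)$ for $0\le x\le1$. Hence $L_n(z)$ is a nonnegative supermartingale starting at 1, and $\mathbb EL_{N\wedge n}(z)\le1$. Apply Fatou's lemma. □

The exponents are expressed through

$$k(t)=\ln(1+t)-\frac t{1+t}\qquad(t>-1).$$

Since $k(\varepsilon)=\int_0^\varepsilon s(1+s)^{-2}\,ds$ and $k(-\varepsilon)=\sum_{j\ge2}(1-1/j)\varepsilon^j$, we have $k(\pm\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$, and

$$\frac{\varepsilon^2}{2(1+\varepsilon)^2}\le k(\varepsilon)\le\frac{\varepsilon^2}2\qquad(\varepsilon>0),\tag{2.2}$$

$$\frac{\varepsilon^2}{2(1-\varepsilon)}\le k(-\varepsilon)\le\frac{\varepsilon^2}{1-\varepsilon}\qquad(0<\varepsilon<1).\tag{2.3}$$

Together with these bounds, the next theorem contains [6, Theorem 2.3]. The hypothesis $r>2/\varepsilon$ made there is relaxed to

$$r\varepsilon\ge2(1-\varepsilon).\tag{2.4}$$

**Theorem 2.2.** *For all $r>0$ and $\varepsilon>0$,*

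$$\mathbb P\big(\tilde\theta_{(r)}\ge(1+\varepsilon)\theta\big)\le e^{-rk(\varepsilon)}.\tag{2.5}$$

*If $0<\varepsilon<1$ and (2.4) holds, then*

$$\mathbb P\big(\tilde\theta_{(r)}<(1-\varepsilon)\theta\big)\le e^{-rk(-\varepsilon)}.\tag{2.6}$$

**Proof.** The event in (2.5) is $\{S_n\ge r\}$, where $n=\lfloor r/((1+\varepsilon)\theta)\rfloor$. Markov's inequality for $(1+\varepsilon)^{S_n}$ and Lemma 2.1 give

$$\mathbb P(S_n\ge r)\le\frac{(1+\theta\varepsilon)^n}{(1+\varepsilon)^r}\le\frac{e^{r\varepsilon/(1+\varepsilon)}}{(1+\varepsilon)^r}=e^{-rk(\varepsilon)}.$$

Now put $x=\theta\varepsilon\in(0,1)$ and $b=r\varepsilon/(1-\varepsilon)\ge2$. The event in (2.6) is $\{S_n<r\}$, where $n=\lfloor b/x\rfloor$. We have

$$nx\ge b-x\ge b(1-x/2),\qquad-\ln(1-x)=\sum_{j\ge1}\frac{x^j}j\ge\sum_{j\ge1}\frac{x^j}{2^{j-1}}=\frac x{1-x/2}.$$

Thus $(1-x)^n\le e^{-b}$. Markov's inequality for $(1-\varepsilon)^{S_n}$ and Lemma 2.1 give

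$$\mathbb P(S_n<r)\le\frac{(1-x)^n}{(1-\varepsilon)^r}\le\frac{e^{-b}}{(1-\varepsilon)^r}=e^{-rk(-\varepsilon)}.\qquad\square$$

## 3. $(\varepsilon,\alpha)$-approximation

In this section $0<\varepsilon<1$ and $0<\alpha<1$.

### 3.1. The upper bound

Let $r$ be the unique positive solution of

$$e^{-rk(\varepsilon)}+e^{-rk(-\varepsilon)}=\alpha.\tag{3.1}$$

**Theorem 3.1.** *The algorithm $(N_r,\tilde\theta_{(r)})$ is an $(\varepsilon,\alpha)$-approximation on all inputs satisfying Assumption 1.1, and*

$$\frac{\ln\alpha^{-1}}{k(\varepsilon)}<\theta\,\mathbb EN_r<\frac{\ln(2/\alpha)}{k(\varepsilon)}+1=:\mathrm{Up}(\varepsilon,\alpha).$$

**Proof.** Since $k(\varepsilon)<k(-\varepsilon)$, Eq. (3.1) gives $e^{-rk(\varepsilon)}<\alpha<2e^{-rk(\varepsilon)}$. Together with (1.1), this proves the bounds on the cost.

Theorem 2.2 gives (0.1) once (2.4) is checked. If (2.4) failed, then (2.2) and (2.3) would give $rk(\varepsilon)<\varepsilon(1-\varepsilon)$ and $rk(-\varepsilon)<2\varepsilon$. This leads to the contradiction

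$$\alpha>1-\varepsilon(1-\varepsilon)+e^{-2\varepsilon}>1.$$

The last step uses $y\le e^{y-1}$ twice: $\varepsilon\cdot3(1-\varepsilon)\le e^{\varepsilon-1}e^{2-3\varepsilon}<3e^{-2\varepsilon}$. □

The second paragraph has no counterpart in [6]. Some such check is needed to cover all $\alpha$, because (3.1) does not imply $r>2/\varepsilon$. For example, $r<1$ when $\varepsilon=\alpha=0.9$.

### 3.2. The lower bound

**Theorem 3.2.** *Let $\alpha\le1/2$ and $l=-\ln(2\alpha)$. If $(N,\hat\theta)$ is an $(\varepsilon,\alpha)$-approximation on all Bernoulli schemes, then*

$$\liminf_{\theta\to0}\theta\,\mathbb E_\theta N\ge\frac{l+1-\sqrt{2l+1}}{k(-\varepsilon)}=:\mathrm{Low}(\varepsilon,\alpha).$$

Worst case optimality follows from the two theorems and $k(\pm\varepsilon)\sim\varepsilon^2/2$.

**Corollary 3.3.** *For $r$ given by (3.1) and any algorithm as in Theorem 3.2,*

$$\liminf_{\theta\to0}\frac{\mathbb E_\theta N}{\mathbb E_\theta N_r}\ge\frac{\mathrm{Low}(\varepsilon,\alpha)}{\mathrm{Up}(\varepsilon,\alpha)},$$

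*and the right-hand side tends to 1 as $\varepsilon,\alpha\to0$.*

**Proof of Theorem 3.2.** Fix $u>-\ln(1-\varepsilon)$ and put $\kappa=e^u-1-u$. The exponential series shows that $\kappa\ge e^{-u}-1+u$ and $\kappa\ge u^2/2$. Multiply the odds of success by $e^{\pm u}$, that is, let

$$\theta_\pm=\frac{\theta e^{\pm u}}{1+\theta(e^{\pm u}-1)}.$$

Write $D=S_N-\theta N$. By (1.2) and (2.1),

$$\frac{p_{\theta_\pm}}{p_\theta}=L_N(e^{\pm u})\ge\exp\{\pm uD-(e^{\pm u}-1\mp u)\theta N\}\ge\exp\{-u|D|-\kappa\theta N\}.\tag{3.2}$$

As $\theta\to0$ we have $\theta_\pm/\theta\to e^{\pm u}$, so $(1+\varepsilon)\theta_-<\theta<(1-\varepsilon)\theta_+$ for all small $\theta$. Take such a $\theta$ and put $\nu=\theta\,\mathbb E_\theta N$, which we may assume finite. Apply in turn (0.1), (3.2), Jensen's inequality and the bound $\mathbb E_\theta|D|\le\sqrt\nu$ from Lemma A.1:

$$2\alpha\ge\mathbb P_{\theta_-}(\hat\theta\ge\theta)+\mathbb P_{\theta_+}(\hat\theta<\theta)\ge\mathbb E_\theta e^{-u|D|-\kappa\theta N}\ge e^{-u\sqrt\nu-\kappa\nu}.$$

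Hence $l\le\sqrt{2\kappa\nu}+\kappa\nu$. Equivalently $2l+1\le(1+\sqrt{2\kappa\nu})^2$, and so

$$\kappa\nu\ge l+1-\sqrt{2l+1}.$$

Let $\theta\to0$. Then let $u\downarrow-\ln(1-\varepsilon)$, so that $\kappa\to k(-\varepsilon)$. □

## 4. The relative mean square error

### 4.1. The upper bound

**Theorem 4.1.** *Under Assumption 1.1, the quantity $M_r=\mathbb E(\bar\theta_{(r)}/\theta-1)^2$ satisfies*

$$M_r\le\frac{3(r+1)}{r(r-3)}\qquad(r>3),\tag{4.1}$$

$$M_r\le\frac{r+1}{r(r-10)}=\frac1r+\frac{11}{r(r-10)}\qquad(r>10).\tag{4.2}$$

Write $S=S_{N_r}$ and $Y=\theta N_r/S=\theta/\bar\theta_{(r)}$. We handle the overshoot by weighting expectations with $S$. Under this weight $Y$ has mean exactly 1, since $\mathbb E[SY]=\mathbb ES$ by Lemma A.1.

**Lemma 4.2.** *If $m$ is a positive integer and $r>c:=m(m+1)/2$, then*

$$\mathbb E\big[S\,(Y^{-m}+mY-m-1)\big]\le\frac{c\,(r+1)}{r-c}.$$

**Proof.** For $t>0$ put $V=(1+t)^re^{-trY}$. Since $S/r\ge1$, Bernoulli's inequality and (2.1) give

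$$1+\frac Sr(V-1)\le V^{S/r}\le L_{N_r}(1+t).$$

By Lemma 2.1, $\mathbb E[SV]\le\mathbb ES$, that is, $\mathbb E[Se^{-trY}]\le(1+t)^{-r}\,\mathbb ES$. Multiply by $r^mt^{m-1}/\Gamma(m)$ and integrate over $t>0$, the usual way to obtain negative moments [2]. The gamma and beta integrals yield

$$\frac{\mathbb E[SY^{-m}]}{\mathbb ES}\le\frac{r^m\,\Gamma(r-m)}{\Gamma(r)}=\prod_{j=1}^m\frac1{1-j/r}\le\frac1{1-c/r}.$$

It remains to use $\mathbb E[SY]=\mathbb ES<r+1$. □

**Proof of Theorem 4.1.** Since $S\ge r$, we have $rM_r\le\mathbb E[S(1/Y-1)^2]$. For $y>0$,

$$y^{-2}+2y-3=(1/y-1)^2+2(y-1)^2/y,$$

$$y^{-4}+4y-5=10\,(1/y-1)^2+(y-1)^4(4y+1)/y^4.$$

Drop the last term of each identity, which is nonnegative, and apply Lemma 4.2 with $m=2$ and $m=4$. □

**Remark 4.3.** The bound in [6, Theorem 4.1] is $M_r\le1/r+w(r)r^{-3/2}$ for $r>3$, where

$$w(r)=6\sqrt{2\pi}\,e^{1/(12r)}\frac{r(r+1)(r+13)}{(r-1)(r-2)(r-3)}+\frac1{\sqrt r}+\frac2{r\sqrt r}>15\,\frac{r+1}{r-3}.$$

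For $3<r\le25$ it follows from (4.1), because $15/\sqrt r\ge3$. For $r>25$ it follows from (4.2), because $r-10>\sqrt r$. Thus Theorem 4.1 implies that bound over its whole range.

The right-hand side of (4.2) is less than $1/(r-11)$, which gives an explicit threshold.

**Corollary 4.4.** *For $r=\varepsilon^{-2}+11$, the algorithm $(N_r,\bar\theta_{(r)})$ is an $\varepsilon$-RRMSE approximation on all inputs satisfying Assumption 1.1, and $\theta\,\mathbb EN_r<\varepsilon^{-2}+12$.*

### 4.2. The lower bound

**Theorem 4.5.** *If $(N,\hat\theta)$ is an $\varepsilon$-RRMSE approximation on all Bernoulli schemes, then*

$$\limsup_{\theta\to0}\theta\,\mathbb E_\theta N\ge\varepsilon^{-2}-1.$$

**Corollary 4.6.** *For $r=\varepsilon^{-2}+11$ and any algorithm as in Theorem 4.5,*

$$\limsup_{\theta\to0}\frac{\mathbb E_\theta N}{\mathbb E_\theta N_r}\ge\frac{1-\varepsilon^2}{1+12\varepsilon^2},$$

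*and the right-hand side tends to 1 as $\varepsilon\to0$.*

**Proof of Theorem 4.5.** We may assume that the upper limit is finite. Let $C$ be any larger number, and choose $\theta_0\in(0,1)$ such that $\theta\,\mathbb E_\theta N\le C(1-\theta)^2$ for $\theta\le\theta_0$. For these $\theta$ put

$$W=\frac{\hat\theta}\theta,\qquad Z=\frac{S_N-\theta N}{1-\theta},\qquad g(\theta)=\mathbb E_\theta W.$$

By (0.2), $|g-1|\le\varepsilon$. By Lemma A.1, $\mathbb E_\theta Z=0$ and $\mathbb E_\theta Z^2\le C$. The Cauchy–Schwarz inequality gives

$$\mathbb E_\theta[W(Z-1)]=\mathbb E_\theta[(W-1)(Z-1)]-1\le\varepsilon\sqrt{C+1}-1.$$

For each stopped string, (1.2) gives $\partial_\theta(Wp_\theta)=W(Z-1)p_\theta/\theta$. Integrate over $[a,\theta_0]$, where $0<a<\theta_0$, and sum over the strings. Fubini's theorem applies because $\mathbb E_\theta|W(Z-1)|\le(1+\varepsilon)\sqrt{C+1}$. We obtain

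$$-2\varepsilon\le g(\theta_0)-g(a)=\int_a^{\theta_0}\mathbb E_\theta[W(Z-1)]\,\frac{d\theta}\theta\le\big(\varepsilon\sqrt{C+1}-1\big)\ln\frac{\theta_0}a.$$

Letting $a\to0$ forces $\varepsilon\sqrt{C+1}\ge1$, that is, $C\ge\varepsilon^{-2}-1$. □

## Appendix. Auxiliary results

The following forms of Wald's identities are standard.

**Lemma A.1.** *For every stopping rule $N$,*

$$\mathbb ES_N=\theta\,\mathbb EN,\qquad\mathbb E(S_N-\theta N)^2\le\theta\,\mathbb EN.$$

*Moreover, $N_r$ is a.s. finite and satisfies (1.1).*

**Proof.** The process $S_n-\theta n$ is a martingale. Since $X_n^2\le X_n$, its increments have conditional variance at most $\theta$, so $(S_n-\theta n)^2-\theta n$ is a supermartingale. Both claims therefore hold with $N\wedge n$ in place of $N$, for any stopping time $N$. Let $n\to\infty$, using monotone convergence and Fatou's lemma.

For $N_r$ we have $\theta\,\mathbb E(N_r\wedge n)=\mathbb ES_{N_r\wedge n}\le r+1$, so $\mathbb EN_r<\infty$. Finally, $r\le S_{N_r}<r+1$ gives (1.1). □
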